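# What a Cache of Records Is Worth in Constant-Memory Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Constant-memory samplers for pattern discovery fill their memory with hypotheses and discard each record once it has been counted. We ask what is gained by also keeping a few records. Consider $N$ hypotheses, a buffer for $N^\beta$ of them, and a cache for $\alpha\ln N/(2\varepsilon^2)$ records. For instance-averaging utilities and small $\varepsilon$, we show that the approximate $n$-best hypotheses problem has sample complexity $N^{\tau+o(1)}$, where $\tau=(\sqrt{1-\beta}-\sqrt\alpha)_+^2$. The upper bound holds under arbitrary dependence between the hypotheses. The lower bound holds for every cache replacement policy, including policies that inspect the records and keep some of them indefinitely.

## 1 Introduction

A sampling algorithm for pattern discovery evaluates hypotheses on records, and limited memory can be spent on either. The LCM-GSS algorithm of Scheffer and Wrobel [12] spends it on hypotheses. A generator fills a buffer of size $b$, and fresh records are streamed past the buffer. For $N$ hypotheses, this design needs on the order of $N/b$ records or more.

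At the other extreme, one can store about $s^*=\ln N/(2\varepsilon^2)$ records and run the generator past them. The sample size then ceases to be polynomial in $N$.

What happens in between? Suppose the cache holds $\alpha s^*$ records with $\alpha<1$, too few to single out a good hypothesis. The algorithm might replace them in batches, slide a window, or retain those that look informative. We determine what the best such strategy achieves. With $b=N^\beta$, the optimal sample size is $N^{\tau+o(1)}$, where

$$\tau=\big(\sqrt{1-\beta}-\sqrt{\alpha}\big)_+^2. \tag{1}$$

For a constant buffer, one percent of $s^*$ lowers the sample size from $N$ to $N^{0.81}$. One quarter lowers it to $N^{1/4}$.

Section 2 reviews related results and Section 3 fixes the model. Section 4 gives the algorithm. Section 5 contains the main contribution, the matching lower bound. Section 6 discusses consequences and limits.

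## 2 Prior Work

Mining a stored sample goes back to Toivonen [15]; see [10] for subgroups. The complementary design of [12] reappears in streaming bandits, where optimal numbers of arm pulls are possible with constant arm memory [2, 7].

Shamir's hide-and-seek bound [13] shows that an algorithm with $S$ bits that sees one record at a time needs $\Omega(N/(\varepsilon^2S))$ records; see also [14]. His bound for disjoint batches of $s$ records requires $\varepsilon\le 1/(4s)$, which is the case $\alpha=0$ of (1). The distributed data processing inequality of [4] also concerns disjoint samples, and it loses a factor that bounds their likelihood ratio. Recent frameworks treat other planted problems [6] and batched streams [9]. In these models, everything carried from one batch to the next is charged to the bit budget. A record cache violates that premise, because successive views overlap and the overlap depends on the data. We know of no earlier sharp bound for such algorithms.

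The closest upper bound is due to Amiraz, Krauthgamer and Nadler [1]. They obtain the exponent (1) for the number of machines that suffices to locate a sparse mean under *independent* Gaussian noise, and they leave its optimality open. The same curve occurs in sparse detection [5]. Their machines report the empirically best coordinates, a rule that fails for general hypothesis spaces (Section 4).

Two proof ideas are borrowed. The algorithm uses a time-dependent potential, as in drifting games [11]. The lower bound controls a drift by a quadratic energy, in the spirit of Kipnis and Varadhan [8].

## 3 Problem Setting

Let $H$ be a set of $N$ hypotheses, enumerated by a generator that can be restarted. Records $X_1,X_2,\dots$ are drawn independently from an unknown distribution. The utility is instance-averaging: $f(h)=\mathbb E f_{inst}(h,X)$ with $f_{inst}\in[0,1]$. This covers accuracy and, after a shift, the subgroup utility $g(p-p_0)$ with known $p_0$.

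**Definition 1 (Approximate $n$-best hypotheses problem [12]).** With probability at least $1-\delta$, return $n$ hypotheses such that no omitted hypothesis exceeds a returned one in utility by more than $\varepsilon$.

**Definition 2 (Cached sampler).** After step $t$, the state $M_t$ consists of $S$ bits of working memory, a set $C_t\subseteq\{1,\dots,t\}$, and the records $X_j$ for $j\in C_t$. Initially $C_0=\emptyset$. Step $t$ computes $M_t$ by an arbitrary, possibly randomized, function of $(t,M_{t-1},X_t)$, subject to

$$C_t\subseteq C_t^+:=C_{t-1}\cup\{t\},\qquad |C_t^+|\le s.$$

The records in $C_t^+\setminus C_t$ are *evicted* at step $t$ and cannot be read again. The sample size $T$ is the number of steps.

A buffer of size $b\ge n$ corresponds to $S=O((b+s)\log N)$. This allows $O(b+s)$ hypotheses or numbers to be stored.

Throughout, $\delta\in(0,1)$ and $\alpha,\beta\in[0,1]$ are fixed, $N\to\infty$, $\varepsilon\to0$, and

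$$n,\ 1/\varepsilon\le N^{o(1)},\qquad b=N^{\beta+o(1)},\qquad s=(\alpha+o(1))\frac{\ln N}{2\varepsilon^2}\ge1 .$$

Thus $s=N^{o(1)}$ and $S=N^{\beta+o(1)}$. We fix an arbitrarily small $\eta\in(0,1)$. Implicit constants may depend on $\alpha,\beta,\eta$.

## 4 Sampling with a Record Cache

The obvious plan is to fill the cache, nominate the $b$ empirically best hypotheses, test them on fresh records, and repeat. This fails whenever $\alpha+\beta<1$. Let the best hypothesis have constant instance utility just above $\frac12+\varepsilon$, and let the others be independent fair coins. Except with probability $\exp(-N^{\Omega(1)})$, it is beaten on a batch by $N^{1-\alpha-o(1)}$ of them.

Instead, each hypothesis will bet that it beats a weighted average of all hypotheses. Put

$$\kappa=1/\ln N,\qquad \varepsilon_1=(1-\kappa)\varepsilon,\qquad d_t=2\varepsilon_1^2(s-t)+\sqrt{\ln N}.$$

The potential of wealth $u>0$ is

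$$W_t(u)=\max_{\eta\le q\le 1/\eta}u^{1+q}e^{-d_t(1+1/q)},$$

and $q_t(u)$ denotes the maximizer.

**Table 1.** Procedure SCREEN

---

1. Fill the cache with $s$ fresh records. Let $x_t(h)$ be the instance utility of $h$ on the $t$-th. **Let** $u_0(h)=N^{-\tau}$ for all $h$.
2. **For** $t=1,\dots,s$, writing $q=q_{t-1}(u_{t-1}(h))$:
   - (a) **Let** $\pi_t$ be the distribution with $\pi_t(h)\propto(1+1/q)\,W_{t-1}(u_{t-1}(h))$.
   - (b) Nominate one hypothesis drawn from $\pi_t$.
   - (c) Store $\bar x_t=\sum_h\pi_t(h)x_t(h)$.
   - (d) **Let** $u_t(h)=u_{t-1}(h)\big(1+\frac{4\varepsilon_1}{q}(x_t(h)-\bar x_t-\varepsilon_1)\big)$.
3. Mark each $h$ independently with probability $u_s(h)N^{-3\eta}$. Nominate the first $b$ marked hypotheses.

---

The wealths are never stored. Each is recomputed from the cache and $\bar x_1,\dots,\bar x_t$ when the generator produces $h$. Precision of $O(\log N)$ bits suffices: rounding $\bar x_t$ down and $u_t$ up preserves the submartingale below and changes the potential by a factor $1+O(1/N)$ per step.

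**Lemma 1.** *For large $N$ and every sequence of records, $u_t(h)\le N^{3\eta}$ for all $t$ and $h$, and $\sum_h u_s(h)\le N^{\beta+\eta+o(1)}$.*

*Proof.* Let $y=x_t(h)-\bar x_t$. If $q$ is held fixed, a Taylor expansion shows that step $t$ multiplies $u^{1+q}e^{-d(1+1/q)}$ by

$$1+4\varepsilon_1(1+1/q)\big[y+2\varepsilon_1(y^2-\tfrac14)\big]+O(\varepsilon^3).$$

Now let $q$ vary. The logarithm of the maximand has second derivative at most $-2\eta^3\sqrt{\ln N}$, and the step changes its first derivative by $O(\varepsilon)$. Maximizing again therefore gains a factor of only $1+O(\varepsilon^2/\sqrt{\ln N})$.

Under $\pi_t$, the variable $y$ has mean zero and variance at most $\frac14$. So the total potential grows by a factor at most $1+o(\varepsilon^2)$ per step, and at most $N^{o(1)}$ overall.

Since $(1+q)(A+B/q)\ge(\sqrt A+\sqrt B)^2$, we have $W_0(N^{-\tau})\le N^{-(\sqrt\tau+\sqrt\alpha)^2+o(1)}\le N^{\beta-1+o(1)}$. Hence $\sum_hW_t(u_t(h))\le N^{\beta+o(1)}$ for all $t$.

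Taking $q=1/\eta$ gives $u_t(h)\le N^{2\eta+o(1)}$. Taking $q=\eta$ and $t=s$ gives $\sum_hu_s(h)^{1+\eta}\le N^{\beta+o(1)}$, and Hölder's inequality gives the second claim. ⋄

**Lemma 2.** *With probability at least $N^{-\tau-4\eta}$, SCREEN nominates a hypothesis within $(1-\kappa/2)\varepsilon$ of the best.*

*Proof.* Let $h^*$ be best. Call step $t$ *good* if $\sum_h\pi_t(h)f(h)>f(h^*)-\varepsilon_1$. This is determined before the $t$-th record is used. Stopped just before the first good step, $u_t(h^*)$ is a submartingale. By Lemma 1,

$$N^{-\tau-3\eta}\le \Pr[\text{some step is good}]+\Pr[h^*\text{ is marked}].$$

In a good step, the draw from $\pi_t$ qualifies with probability at least $\kappa/2$, by Markov's inequality. Given the records, the expected number of marks is $o(b)$, so a marked $h^*$ is nominated with probability at least $\frac12$. The success probability is therefore at least $(\kappa/4)N^{-\tau-3\eta}$. ⋄

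**Theorem 1.** *A cached sampler solves the approximate $n$-best hypotheses problem with $N^{\tau+4\eta+o(1)}$ records, for every $H$ and every distribution.*

*Proof.* Run SCREEN $\lceil N^{\tau+4\eta}\ln(2n/\delta)\rceil$ times. After each run, estimate the utilities of its nominees on a common stream of fresh records. Keep the hypothesis with the highest estimate so far.

By Hoeffding's inequality, $N^{o(1)}$ records per run make all estimates accurate to $\kappa\varepsilon/4$, except with probability $\delta/(2n)$. By Lemma 2, the winner is then within $\varepsilon$ of the best, with total failure probability at most $\delta/n$.

Do this $n$ times, skipping earlier winners in the generator. Lemmas 1 and 2 also hold for subsets of $H$. An omitted hypothesis was available in every round, so it exceeds no winner by more than $\varepsilon$. ⋄

## 5 No Replacement Policy Does Better

Assume $\tau>0$ and $2\le T\le N$. We may assume $\alpha>0$, since the cache can be enlarged and (1) is continuous. We will bound an average success probability, so we may fix the algorithm's coins. We may also assume that $C_T=\emptyset$ and that the output is in working memory.

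### 5.1 The instances

Let $D=4S+\lceil s\ln N\rceil^4=N^{\beta+o(1)}$. Under the reference distribution $P_0$, a record determines $N$ uniform signs $x_1,\dots,x_N$, any $2D$ of which are independent. For example, the record can be a random polynomial of degree below $2D$ over $GF(2^{\lceil\log_2N\rceil})$, with $x_i$ given by one bit of its $i$-th value. Such a record has $O(D\log N)$ bits.

Hypothesis $h_i$ has instance utility $(1+x_i)/2$. Instance $P_i$ has density $1+\Delta x_i$ with respect to $P_0$, where $\Delta=2\varepsilon(1+1/\ln N)$. Under $P_i$, every correct output contains $h_i$.

*Column $i$* is the vector $(x_{1,i},\dots,x_{T,i})$ of the $i$-th signs of all records. Let $U$ be the uniform law on $\{\pm1\}^T$ and $\Pi$ the product law with mean $\Delta$. We write $U\rho$ for the mean of $\rho$ under $U$. For a set $J$ of times, $L_J(x)=\prod_{j\in J}(1+\Delta x_j)$ is the density of the marginal of $\Pi$ on $J$.

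For fixed $\theta>0$, $y\le2$ and $|J|\le ys$, a Taylor expansion and Markov's inequality give

$$UL_J^{1+\theta}\le N^{\theta(1+\theta)\alpha y+o(1)},\qquad U(L_J-\lambda)_+\le\Pi(L_J>\lambda)\le \lambda^{-\theta}\,UL_J^{1+\theta}. \tag{2}$$

Set

$$r=\sqrt{(1-\beta)/\alpha}>1,\qquad K=N^{(2r-1)\alpha},\qquad\gamma=N^{-\tau+3r\eta}.$$

Then $\tau=(r-1)^2\alpha$. Using (2) with $\theta=r-1$, for large $N$ and $|J|\le s$ we get

$$KD/N\le\gamma,\qquad K^{1-r}UL_J^r\le\gamma,\qquad U(4L_J-K)_+=O(\gamma). \tag{3}$$

Write $\bar L_t=\min(L_{C_t},K)$ and $\bar L_t^+=\min(L_{C_t^+},K)$.

The proof compares $P_i$ with $P_0$ reweighted by the likelihood ratio of the *cached* records alone. Each eviction introduces an error of order $\sqrt\gamma$ into this comparison. Simply adding these errors would give $T\gtrsim\gamma^{-1/2}$. The task is to obtain $T\gtrsim\gamma^{-1}$.

### 5.2 Changing weights

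Let $\Omega$ be an event, and let $\sigma$ be a function of the records that takes at most $e^D$ values on $\Omega$. Let $V$ be a set of *visible* times determined by $\sigma$. Let $\mathcal G$ be the information consisting of $\Omega$, $\sigma$, the visible records, and any random seeds independent of the data.

A *weight* is a function $\rho:\{\pm1\}^T\to[0,K]$, which may depend on $\sigma$. Its uniform average over the coordinates outside $V$ is $\rho^V$. For a family $F=(F_i)$ of random variables, put

$$\langle F\rangle=\frac1N\sum_i\mathbb E_0[1_\Omega F_i],\qquad\|F\|_\rho=\langle\rho F^2\rangle^{1/2},\qquad\xi^2=\gamma\,(P_0(\Omega)+e^{-D}).$$

In the $i$-th summand, weights are evaluated at column $i$.

**Lemma 3.**

*(a) If $\rho$ is a weight with $U\rho=O(\gamma)$ for every value of $\sigma$, then $\langle\rho\rangle=O(\xi^2)$.*

*(b) Let $\rho,\tilde\rho$ be weights with $U|\rho^V-\tilde\rho^V|=O(\gamma)$ for every value of $\sigma$. Let $F$ be $\mathcal G$-measurable with $|F|\le1$. Then*

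$$\big|\|F\|_\rho-\|F\|_{\tilde\rho}\big|=O(\xi),\qquad|\langle(\rho-\tilde\rho)F\rangle|=O(\xi\|F\|_\rho+\xi^2).$$

*(c) If, in addition, $U\rho^2,U\tilde\rho^2\le K\gamma$, then $|\langle(\rho-\tilde\rho)F\rangle|=O(\xi^2)$.*

*Proof.* Fix a value $z$ of $\sigma$ and the corresponding visible records. Let $p$ be the probability of $\Omega\cap\{\sigma=z\}$ given these records. Let $\mu_i$ be the law of the invisible part of column $i$, given also this event. Put $\chi_i^2=\sum(\sqrt{\mu_i}-\sqrt U)^2$. We first show that

$$K\langle\chi^2\rangle=O(\xi^2). \tag{4}$$

Let $g_i=(\mu_i-U)/(\mu_i+U)\in[-1,1]$ and

$$\omega_i=\mu_ig_i-Ug_i=\sum\frac{(\mu_i-U)^2}{\mu_i+U}.$$

Then $\chi_i^2\le\omega_i$ and $Ug_i^2\le\omega_i$. The sum $Y=\sum_i(g_i-Ug_i)$, with $g_i$ evaluated at column $i$, has mean $\omega=\sum_i\omega_i$ given the event.

Without this conditioning, any $2D$ columns are independent, so the $2D$-th moment of $Y$ is that of an independent sum. We use the moment form of Bernstein's inequality [3]: a sum of independent centered variables, each bounded by 2 and with total variance at most $\omega$, has $L^k$ norm $O(\sqrt{k\omega}+k)$. Hölder's inequality then gives

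$$\omega\le p^{-1/(2D)}\,O(\sqrt{D\omega}+D),\qquad\text{so}\qquad\omega=O(Dp^{-1/D}).$$

Now $p^{-1/D}\le e^2(1+e^{-2D}/p)$. Also $\mathbb E_0[1_\Omega/p]\le e^D$, because each value of $\sigma$ contributes at most one. With $KD/N\le\gamma$, this proves (4).

Minkowski's inequality gives

$$\big|\sqrt{\mathbb E_0[\rho\mid\mathcal G]}-\sqrt{\rho^V}\big|\le\sqrt K\chi. \tag{5}$$

Taking $V=\emptyset$ proves (a).

For (b), part (a) gives $\langle(\sqrt{\rho^V}-\sqrt{\tilde\rho^V})^2\rangle\le\langle|\rho^V-\tilde\rho^V|\rangle=O(\xi^2)$. Together with (4) and (5), this yields

$$\big\langle\big(\sqrt{\mathbb E_0[\rho\mid\mathcal G]}-\sqrt{\mathbb E_0[\tilde\rho\mid\mathcal G]}\big)^2\big\rangle=O(\xi^2).$$

The two claims follow by the triangle and Cauchy–Schwarz inequalities.

For (c), Cauchy–Schwarz gives

$$|\mathbb E_0[\rho\mid\mathcal G]-\rho^V|\le\chi\Big(\sqrt{\mathbb E_0[\rho^2\mid\mathcal G]}+\sqrt{(\rho^2)^V}\Big).$$

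By (a), applied to $\rho^2/K$ and $(\rho^2)^V/K$, both terms under the roots have average $O(K\xi^2)$. By (4), the left side therefore has average $O(\xi^2)$. The same holds for $\tilde\rho$, and $\langle|\rho^V-\tilde\rho^V|\rangle=O(\xi^2)$. ⋄

In every application, $\sigma$ lists the working memories and index sets of at most four states, and at most two of the labels defined next. It thus has at most $e^D$ values, and we will only specify $V$.

### 5.3 Blocks and anchors

Fix functions $\varphi_t=\varphi_{t,i}(M_t)\in[0,1]$. On a time interval, we want to approximate $\varphi_t$ by a function of an earlier state, the *anchor*, none of whose records is evicted in that interval.

A *block* $[a,a']$ consists of steps $a+1,\dots,a'$. It is *inner* if it has at least two steps. The root is $[0,T]$. Let $G=2s\lceil\log_2N\rceil$. To form the children of an inner block, cut it into at most $G$ pieces of length at most $\lceil(a'-a)/G\rceil$. Then make each step that evicts a record of $C_a$ a piece of its own. By construction:

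(∗) No record cached at the start of a block is evicted during an inner child of that block.

Let $\bar d$ be least with $G^{\bar d}\ge T$. At depth $d\le\bar d$ there are at most $m_d=(G+2s)^d\le eG^d$ blocks, each of length at most $\ell_d=G^{\bar d-d}$. Hence

$$m_d\ell_d\le N^{o(1)}T. \tag{6}$$

Consider an inner block $I=[a,a']$. Let $a=a_0\ge a_1\ge\cdots$ be the starts of $I$ and its ancestors, where the root is its own parent. The numbers $n_j=|C_{a_j}\cap C_a|$ are nonincreasing and at most $s$. Let $k$ be the least even index with $n_k-n_{k+2}\le\eta s$. Then $k\le2/\eta$. Put $o=a_{k+2}$. Let $I^*$ be the ancestor $\lceil2/\eta\rceil+2$ levels above $I$; it contains $[o,a']$.

For $o\le u\le a'$, let $w(u)$ be the last step in $(o,u]$ that evicts a record of $C_o$, or $o$ if there is none. Thus

$$C_o\cap C_{w(u)}\subseteq C_u. \tag{7}$$

Call a step $v\in(o,a']$ *special* if it evicts a record of $C_{w(v-1)}$. There are at most $s(s+1)$ special steps, and $w$ changes only at such steps.

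*Every special step satisfies $v\le a_k$.* Indeed, (∗) gives $w(v-1)\le a_{k+1}$. If $v>a_k$, the evicted record would belong to $C_{a_{k+1}}$ and be evicted during the $k$-th ancestor, contradicting (∗).

The *report at time $u$* lists $u$, $C_u$, and the eviction times of the members of $C_u$. The *label* of $I$ consists of its endpoints and the reports at all $a_j$, at all values of $w$, and at $v-1$ for every special $v$. The number of possible labels is $\exp(O((s\ln N)^3))$.

Let $\Omega_z$ be the event that an inner block with label $z$ exists. For a possible label, this is exactly the event that its reports are correct. It is therefore an intersection of events that each concern a single state. Consequently *$(M_t)$ remains a Markov chain under $P_0(\cdot\mid\Omega_z)$.* Writing $\xi_z$ for the corresponding $\xi$, we have

$$\sum_{z\text{ at depth }d}\xi_z^2\le2m_d\gamma. \tag{8}$$

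**Lemma 4.** *Suppose $r\ge2$. For each inner block $I=[a,a']$, no record of $C_{w(a)}$ is evicted during $I$. Moreover, there are $c_I=c_{I,i}\in[0,1]$, depending only on the label $z$, the state $M_{w(a)}$ and independent seeds, such that for all $t\in[a,a']$,*

$$\|\varphi_t-c_I\|_{\bar L_t}\le\sum_{\text{steps }v\text{ of }I^*}\Big(2\|\varphi_v-\varphi_{v-1}\|_{\bar L_v^+}+O(\xi_z)\Big).$$

*All norms here are taken on $\Omega_z$.*

*Proof.* The first claim holds because $I$ contains no special step. For the second, we walk from time $o$ to time $t$. A special step involves two caches at once, whose joint likelihood ratio could be too large. We therefore first restrict the column to typical values on the relevant records.

*The column law.* Put $y=n_{k+2}/s$ and $\Lambda=N^{\alpha(1-y)+\eta}$. Define

$$A=C_o\setminus C_a,\qquad B_v=C_v^+\setminus(C_o\cup C_a)\ \text{ for special }v,\qquad B=\bigcup_vB_v.$$

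These sets are determined by $z$. Both $C_o$ and $C_v^+$ contain the $ys$ elements of $C_o\cap C_a$, so $|A|,|B_v|\le(1-y)s$. By (2) with $\theta=\eta/2$, each of the events $L_A>\Lambda$ and $L_{B_v}>\Lambda$ has $\Pi$-probability at most $N^{-\eta^2/4+o(1)}$.

Let $\nu$ be $\Pi$ conditioned on none of these $N^{o(1)}$ events occurring. Let $\nu_J$ be the density of its marginal on $J$. Under $\nu$, the coordinates in $A$, those in $B$, and the rest form three independent groups. For large $N$,

$$\nu_J\le4L_J,\qquad\nu_A\le2\Lambda,\qquad\nu_J\le2\Lambda\ \text{ if }J\subseteq B_v.$$

For $t\in[a,a']$, the set $C_t$ avoids $A\cup B$, so $\nu_{C_t}=L_{C_t}$.

*Two kinds of weights.* For $|J|\le s$, let $\rho[J]=\min(\nu_J,K)$. By (3), it is within $O(\gamma)$ of $\nu_J$ in $L^1(U)$.

For special $v$ and $J\in\{C_{v-1},C_v^+,C_v\}$, let

$$\rho^o[J]=\nu_A\,\nu_{J\cap B}\,\min\big(L_{J\cap C_a},\,K/(4\Lambda^2)\big)\le K.$$

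Without the truncation this equals $\nu_{C_o\cup J}$. Since $v\le a_k$, we have $|J\cap C_a|\le n_k\le(y+\eta)s$. By (2) with $\theta=r-1$, the truncation removes mass at most $N^{-E+o(1)}$, where

$$E=(r-1)\big[(r-1)\alpha+(r-2)\alpha(1-y)-(2+r\alpha)\eta\big]\ge\tau-3(r-1)\eta.$$

This uses $r\ge2$ and $r\alpha\le1$. So $\rho^o[J]$ is within $\gamma$ of $\nu_{C_o\cup J}$ in $L^1(U)$.

Each of these weights thus approximates a marginal of $\nu$, and $(\nu_J)^V=\nu_{J\cap V}$. By Lemma 3(b), *two of them can be exchanged in a norm at cost $O(\xi_z)$ whenever their index sets have the same intersection with $V$.* We write $\approx$ for such an exchange.

*The anchors.* For each value $w$ of $w(\cdot)$, take the law of $M_o$ given $M_w$ and $\Omega_z$. Reweight it by $\nu_A$ and normalize; if the normalizer vanishes, leave it unweighted. Draw a state from this law with an independent seed, and let $\Phi_w$ be $\varphi_o$ of that state. Put

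$$Q_u=\|\varphi_u-\Phi_{w(u)}\|_{\rho[C_u]},\qquad c_I=\Phi_{w(a)}.$$

Then $Q_o=0$, and $Q_t=\|\varphi_t-c_I\|_{\bar L_t}$ for $t\in[a,a']$.

Let $v$ be special and $u\in\{v-1,v\}$. The weight $\rho^o[C_u]$ is $\nu_A$, a function of $M_o$, times a function of $M_u$. Given $M_{w(u)}$, the states $M_o$ and $M_u$ are independent. Hence

$$\|\varphi_u-\varphi_o\|_{\rho^o[C_u]}=\|\varphi_u-\Phi_{w(u)}\|_{\rho^o[C_u]}\approx Q_u. \tag{9}$$

The exchange uses $V=C_{w(u)}\cup C_u$ and (7).

*One step.* If $v$ is not special, let $\Psi=\Phi_{w(v)}=\Phi_{w(v-1)}$, $R=C_{w(v)}$ and $\rho'=\rho$. If $v$ is special, let $\Psi=\varphi_o$, $R=C_o$ and $\rho'=\rho^o$. In both cases,

$$\begin{aligned}
\|\varphi_v-\Psi\|_{\rho'[C_v]}&\approx\|\varphi_v-\Psi\|_{\rho'[C_v^+]}\\
&\le\|\varphi_v-\varphi_{v-1}\|_{\rho'[C_v^+]}+\|\varphi_{v-1}-\Psi\|_{\rho'[C_v^+]}\\
&\approx\|\varphi_v-\varphi_{v-1}\|_{\rho[C_v^+]}+\|\varphi_{v-1}-\Psi\|_{\rho'[C_{v-1}]}.
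\end{aligned}$$

The three exchanges use $V=R\cup C_v$, $V=C_v^+$ and $V=R\cup C_{v-1}$, respectively. The first is valid because a non-special step evicts no record of $R$, while in a special step both index sets contain $R$.

Using (9) at special steps and $\rho[C_v^+]\le4\bar L_v^+$, we obtain

$$Q_v\le Q_{v-1}+2\|\varphi_v-\varphi_{v-1}\|_{\bar L_v^+}+O(\xi_z).$$

Summing over $o<v\le t$ completes the proof. ⋄

### 5.4 Drift and energy

With $\Omega$ the whole space, define

$$\mathrm{Dr}(\varphi)=\sum_{t=1}^T\langle\bar L_t^+(\varphi_t-\varphi_{t-1})\rangle,\qquad\mathrm{En}(\varphi)=\sum_{t=1}^T\langle\bar L_t^+(\varphi_t-\varphi_{t-1})^2\rangle.$$

**Lemma 5.** *For all functions $\varphi_{t,i}(M_t)\in[0,1]$,*

$$\big|\mathrm{Dr}(\varphi)-\langle\varphi_T-\varphi_0\rangle\big|\le N^{o(1)}\Big(\sqrt{T\gamma\,\mathrm{En}(\varphi)}+T\gamma\Big).$$

*Proof.* For $I=[a,a']$, put

$$Z(I,c)=\sum_{t=a+1}^{a'}\bar L_t^+(\varphi_t-\varphi_{t-1})+\bar L_a(\varphi_a-c)-\bar L_{a'}(\varphi_{a'}-c).$$

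Since $\bar L_0=\bar L_T=1$, we must bound $|\langle Z([0,T],c)\rangle|$, which does not depend on $c$. For a common $c$, the quantity $Z$ is additive over adjacent blocks. Also,

$$Z([t-1,t],c)=(\bar L_t^+-\bar L_t)(\varphi_t-c)-(\bar L_t^+-\bar L_{t-1})(\varphi_{t-1}-c), \tag{10}$$

$$Z([t,t'],c)-Z([t,t'],c')=(\bar L_t-\bar L_{t'})(c'-c). \tag{11}$$

*Case $r\le2$.* By (3), $U\min(L_J,K)^2\le K^{2-r}UL_J^r\le K\gamma$ for $|J|\le s$. Take $c=0$ in (10), and apply Lemma 3(c) with $V=C_t$ and $V=C_{t-1}$. Each step contributes $O(\gamma)$.

*Case $r>2$.* Start with $c=c_{[0,T]}$. Split each inner block $I$ into its children, and use (11) to replace $c_I$ by $c_{I'}$ in every inner child $I'$. This leaves one term for each child $I'=[t,t']$ of each inner block $I$. We bound that term on the event $\Omega_z$ of the label of $I$. Let $w$ be the anchor time of $I$.

If $I'$ is a single step, the term is (10) with $c=c_I$. Apply Lemma 3(b) with $V=C_w\cup C_{t'}$ and $V=C_w\cup C_t$. This is valid by (3), since no record of $C_w$ is evicted in $I$. The resulting bound is

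$$O(\xi_z)\big(\|\varphi_t-c_I\|_{\bar L_t}+\|\varphi_{t'}-c_I\|_{\bar L_{t'}}+\xi_z\big).$$

If $I'$ is inner, with anchor time $w'$, the term is (11). Take $V=C_w\cup C_{w'}$. No record of $V$ arrives or is evicted in $I'$, so $C_t\cap V=C_{t'}\cap V$. Lemma 3(b) and the triangle inequality give the bound

$$O(\xi_z)\big(\|\varphi_t-c_I\|_{\bar L_t}+\|\varphi_t-c_{I'}\|_{\bar L_t}+\xi_z\big).$$

Let $R_d$ be the sum of $\|\varphi_t-c_I\|_{\bar L_t}^2$ over all labels of inner blocks $I$ at depth $d$ and all endpoints $t$ of their children. There are $N^{o(1)}$ such endpoints per block. On any run, a given step lies in $I^*$ for at most $(G+2s)^{\lceil2/\eta\rceil+2}=N^{o(1)}$ blocks $I$ of depth $d$. Each $I^*$ has length at most $N^{o(1)}\ell_d$. So Lemma 4, Cauchy–Schwarz and (8) give

$$R_d\le N^{o(1)}\big(\ell_d\,\mathrm{En}(\varphi)+\ell_d^2m_d\gamma\big).$$

By Cauchy–Schwarz and (8) again, the terms belonging to parents at depth $d$ total at most

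$$N^{o(1)}\Big(\sqrt{m_d\gamma(R_d+R_{d+1})}+m_d\gamma\Big).$$

By (6), this is within the claimed bound. There are only $O(\log N)$ depths. ⋄

**Theorem 2.** *Let $\tau>0$ and fix $\zeta>0$. Every cached sampler with $S=N^{\beta+o(1)}$ bits and $T\le N^{\tau-\zeta}$ has success probability $o(1)$ on some instance. Together with Theorem 1, the optimal sample size is $N^{\tau+o(1)}$ for all $\alpha,\beta\in[0,1]$.*

*Proof.* Let $p_t=p_{t,i}(M_t)$ be the probability under $P_i$ that the output contains $h_i$, given $M_t$. Then

$$\mathbb E_0\big[(1+\Delta x_{t,i})(p_t-p_{t-1})\mid X_1,\dots,X_{t-1}\big]=0.$$

By (3) and Lemma 3(a), $\langle|\bar L_t^+-\bar L_{t-1}(1+\Delta x_t)|\rangle=O(\gamma)$. Hence $\langle\bar L_t^+p_{t-1}(p_t-p_{t-1})\rangle=O(\gamma)$.

Expanding $p_t^2-p_{t-1}^2=(p_t-p_{t-1})^2+2p_{t-1}(p_t-p_{t-1})$ now gives

$$\mathrm{Dr}(p^2)=\mathrm{En}(p)+O(T\gamma).$$

Also $\mathrm{En}(p^2)\le4\,\mathrm{En}(p)$. Since $n$ hypotheses are returned, $\langle p_T^2\rangle=n/N$. Lemma 5 with $\varphi=p^2$ yields

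$$\langle p_0^2\rangle\le\frac nN-\mathrm{En}(p)+N^{o(1)}\Big(\sqrt{T\gamma\,\mathrm{En}(p)}+T\gamma\Big)\le\frac nN+N^{o(1)}T\gamma.$$

The average success probability is at most $\langle p_0\rangle\le\langle p_0^2\rangle^{1/2}$. This is $o(1)$ once $3r\eta<\zeta$. ⋄

## 6 Discussion

Equation (1) gives an exchange rate between the two uses of memory. Starting from a constant buffer, caching a fraction $\alpha$ of $s^*$ is worth as much as enlarging the buffer to $N^{2\sqrt\alpha-\alpha}$ hypotheses. Because of the square root, the first records are the most valuable.

The replacement policy cannot improve this exponent. SCREEN discards its whole cache after every run, and neither sliding windows nor selective retention do better. This holds for short records too: with $\beta=0$, the hard instances have records of $N^{o(1)}$ bits. The proof also applies to fully independent signs, so it extends the hide-and-seek bound of [13] to arbitrary caches.

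The result has limits. It determines the exponent as $\varepsilon\to0$ and leaves factors $N^{o(1)}$ open, which may matter at practical sizes; we report no experiments. It counts records drawn, whereas SCREEN enumerates $H$ about $s$ times per run, so the gain is relevant when data access is the dominant cost. Finally, the exponent remains open for the utilities in [12] that are not instance averages, such as $\sqrt g\,|p-p_0|$.
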